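\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\spec}{spec}

\title{Polynomial gossip at the speed of local averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In polynomial gossip, the agents of a network estimate the average of their
values by applying a polynomial of degree $t$ to one symmetric stochastic
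matrix. The known accelerations are governed by the spectral gap or the
spectral dimension. The known lower bounds are governed by the diameter or the
Hausdorff dimension. On networks with bottlenecks or with a fractal geometry,
the two are polynomially far apart. We show that the lower bounds are
essentially tight on every network. Every connected graph with $n$ nodes and
diameter $D$ has a gossip matrix for which a polynomial of degree
$D(\ln n)^{O(1)}$ reaches precision $1/n$. Every graph of Hausdorff dimension
$d$ has a gossip matrix for which the mean square error decays as
$t^{-d+o(1)}$, like that of local averaging, whatever the spectral dimension.
The polynomials in the second result do not depend on the graph at all. Our
matrices slow most links down, so that the whole spectrum falls into a thin set
known in advance.
\end{abstract}

\maketitle

\section{Introduction}

Each agent $v$ of a network holds a number $\xi_v$ and can talk only to its
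neighbors. In the gossip problem, every agent must estimate the average of
these numbers after as few rounds as possible. The standard approach fixes a
symmetric stochastic matrix $W$ supported by the network, the \emph{gossip
matrix}, and multiplies by $W$ at each round \cite{BGPS}. Most of its
accelerations have the form
\begin{equation}\label{eq:poly}
x^t=P_t(W)\xi,\qquad \deg P_t\le t,\qquad P_t(1)=1 .
\end{equation}
The links carry fixed weights, and all agents use the same scalar coefficients.
This \emph{polynomial gossip} includes second-order methods, Chebyshev
acceleration \cite{Sca}, polynomial filters \cite{DFM,KF} and the Jacobi
polynomial iteration of Berthier, Bach and Gaillard \cite{BBG}.

Information crosses one link per round, which imposes two limits. First, an
accurate average requires $D$ rounds in a network of diameter $D$. Second, when
the $\xi_v$ are independent samples, agent $v$ cannot do better at time $t$
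than \emph{local averaging}, the plain average over the ball of radius $t$
around $v$. If this ball has about $t^{d_h}$ nodes, the mean square error is at
least about $t^{-d_h}$. The exponent $d_h$ is the Hausdorff dimension.

The known guarantees are of another nature: they replace the time scale of a
random walk by its square root. Chebyshev acceleration takes about
$1/\sqrt\gamma$ rounds, where $\gamma$ is the spectral gap of $W$. On some
networks of $n$ nodes this is at least of order $\sqrt{nD}$, even when $W$
maximizes the gap as in \cite{BDX}. The Jacobi iteration has mean square error
$t^{-d_s+o(1)}$, where $d_s$ is the spectral dimension
\cite[Theorem 6.1]{BBG}. It is thus optimal when $d_s=d_h$, as on grids (see
\cite{BL} for sharp asymptotics) and on supercritical percolation clusters. But
many natural graphs have $d_s<d_h$. For the simple random walk, the pair
$(d_s,d_h)$ equals $(3/2,2)$ on the comb, $(4/3,2)$ on the incipient infinite
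cluster of a regular tree \cite{BK}, and $(16/13,8/5)$ on the uniform spanning
tree of $\Z^2$ \cite{BM}. This leaves open which of the two dimensions
describes the true power of polynomial gossip.

In this paper, we show that it is the Hausdorff dimension. More precisely:
\begin{itemize}
\item Every connected graph with $n$ nodes and diameter $D$ has a gossip matrix
for which \eqref{eq:poly} reaches precision $1/n$ in $D(\ln n)^{O(1)}$ rounds.
The polynomial depends only on $n$ and $D$ (Theorem~\ref{thm:diameter}).
\item There is one sequence of polynomials such that, on every graph and with a
suitable gossip matrix, each agent does as well at time $t$ as local averaging
at radius $t^{1-o(1)}$, up to a factor $8$ (Theorem~\ref{thm:local}). The only
assumption is that its ball of radius $t$ has at most $t^{\ln t}$ nodes. In
particular, the lower bound $t^{-d_h+o(1)}$ of \cite[Proposition 6.3]{BBG} is
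attained on every graph of Hausdorff dimension $d_h$.
\end{itemize}
Our polynomials have real roots, so both methods can be run as
\begin{equation}\label{eq:iteration}
y^0=\xi,\qquad y^{s+1}=y^s-\alpha_s\,(I-W)\,y^s ,
\end{equation}
with step sizes $\alpha_s$ fixed in advance. At time $t$, the agents report
$y^{\deg P_t}$.

The idea is visible on a star with $n$ nodes. Its gap is of order $1/n$, yet
its Laplacian has only two distinct non-zero eigenvalues, so two rounds
suffice. We recreate this situation inside an arbitrary graph. A group of nodes
joined by strong links behaves, with respect to much weaker links, like a
single heavy node. We choose such groups so that they form stars with a
prescribed ratio of masses, and hence with prescribed eigenvalues. Repeating
this on a few scales of weights confines the spectrum to a few bands, and the
polynomial has to be small only on these bands.

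\medskip
\textbf{Related work.} The closest work is that of Apers and Sarlette
\cite{AS}. They propose to choose the weights so that the eigenvalues cluster,
and do so numerically for polynomials of degree two. They ask how the diameter
bounds the best rate achievable with optimized weights;
Theorem~\ref{thm:diameter} answers this for polynomial gossip, up to
logarithmic factors. A matrix with $k+1$ distinct eigenvalues gives the exact
average in $k$ rounds \cite{DFM,SKM}. This yields $D$ rounds on paths and
distance-regular graphs \cite{HJOV}, and $n-1$ rounds in general. Olshevsky
\cite{Ols} obtains $O(n)$ rounds per digit of precision on all graphs with
local weights. Bounds in terms of $D$ on all graphs were known outside the
model \eqref{eq:poly}. Weights that depend on both the node and the time
average along a spanning tree in $2D$ rounds \cite{HJOV}, and a reversible
matrix with a non-uniform stationary law can have a gap of order $D^{-2}$
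\cite{OZ}. We show that neither freedom is needed.

It is known that gaps in a given spectrum allow more than a square-root
acceleration \cite{Gou,Kel}, and our nested step sizes follow the pattern of
\cite{Kel}. Such gaps occur on the Sierpinski gasket because of its exact
self-similarity \cite{FS}. Our contribution is to create them on any graph. We
also borrow heavy path decompositions \cite{ST}, the fixed-point approach to
multiplicative inverse eigenvalue problems \cite{Had}, and clustering by random
shifts \cite{MPX,Fil}.

These results concern what polynomial gossip can achieve in principle. As in
\cite{BDX}, the matrix is designed from a knowledge of the graph. Our constants
are large, and we make no claim of practical efficiency.

\medskip
\textbf{Outline of the paper.} Section~\ref{sec:setting} describes the model.
Section~\ref{sec:comb} shows on an example that both the matrix and the
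polynomials must depart from the usual choices. Section~\ref{sec:stack} turns a
sequence of merges of groups of nodes into a polynomial iteration, and
Section~\ref{sec:merges} constructs suitable merges. The main theorems are in
Section~\ref{sec:main}. All proofs are in the appendices.

\section{Problem setting}\label{sec:setting}

The network is a connected, undirected, locally finite graph $G=(V,E)$, which
may be infinite. We write $B_t(v)$ for the ball of radius $t$ around $v$, and
$e_v$ for the indicator of $v$. Norms are those of $\ell^2(V)$ and of its
operators. The \emph{Laplacian} of non-negative edge weights $(c_e)$ is the
symmetric operator $L$ with
\[
\langle f,Lf\rangle=\sum_{\{u,w\}\in E}c_{\{u,w\}}\,(f(u)-f(w))^2 .
\]

\begin{definition}
A \emph{gossip matrix} on $G$ is a symmetric matrix $W$ with non-negative
entries and unit row sums, whose off-diagonal entries vanish outside $E$.
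Equivalently, $W=I-L$, where $L$ is a Laplacian whose weights sum to at most
$1$ at each node.
\end{definition}

\textbf{Worst-case gossip.} On a finite graph, we compare $x^t$ with
$\bar\xi\one$, where $\bar\xi$ is the average of an arbitrary vector $\xi$.

\medskip
\textbf{Statistical gossip.} As in \cite[Section 6]{BBG}, let the $\xi_v$ be
independent samples of a law $\nu$ with mean $\mu$ and variance
$0<\var\nu<\infty$. The vector $P_t(W)e_v$ is supported by $B_t(v)$ and its
entries sum to $1$. By the Cauchy--Schwarz inequality, every method of the form
\eqref{eq:poly} satisfies
\begin{equation}\label{eq:mse}
\E[(x_v^t-\mu)^2]=(\var\nu)\,\|P_t(W)e_v\|^2\ \ge\ \frac{\var\nu}{|B_t(v)|}.
\end{equation}
The right-hand side is the error of local averaging.

\begin{definition}[Hausdorff dimension]
The graph has \emph{Hausdorff dimension} $d_h<\infty$ if
$\ln|B_t(v)|/\ln t\to d_h$ as $t\to\infty$. This does not depend on $v$.
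\end{definition}

\section{An example: the limits of the usual matrices and polynomials}
\label{sec:comb}

The \emph{comb} has vertex set $\Z^2$, all vertical edges, and the horizontal
edges of the axis $\Z\times\{0\}$. Its Hausdorff dimension is $2$. Let $o$ be
the origin and $L_G$ the Laplacian with unit weights.

\begin{proposition}\label{prop:comb}
Consider statistical gossip on the comb.
\begin{enumerate}
\item For the natural matrix $W=I-L_G/4$, there is $c>0$ such that every
polynomial method satisfies $\E[(x_o^t-\mu)^2]\ge c\,(\var\nu)\,t^{-3/2}$ for
$t\ge1$.
\item For every gossip matrix, if the $P_t$ are uniformly bounded on $[-1,1]$,
then
\[
\limsup_{t\to\infty}\frac{\ln\E[(x_o^t-\mu)^2]}{\ln t}\ge-\frac32 .
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{ap:comb}. The second part covers simple gossip,
Chebyshev acceleration and the Jacobi iteration. To reach the exponent $2$, we
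must therefore change the matrix, and also let the polynomials be large on the
part of $[-1,1]$ that its spectrum avoids.

Finite graphs show the same obstruction. Join two graphs, each containing at
least a third of the $n$ nodes, by a path of length of order $D$. A test
function that is constant on both graphs and linear on the path gives
$\gamma=O(1/(nD))$ for every gossip matrix. By Markov's inequality
(Appendix~\ref{ap:tools}), a polynomial bounded by $1$ on $[-1,1]$ needs a
degree of order $\sqrt{nD}$ to halve the worst-case error.

\section{Design of polynomial iterations from successive merges}
\label{sec:stack}

Let $\cA$ be a partition of $V$ into finite connected sets, called
\emph{cells}. The \emph{mass} of a cell is its number of nodes. Let $\Pi$ be
the orthogonal projector that averages a function over each cell.

\begin{definition}[Merge]
A \emph{merge} of $\cA$ is a set of edges of $G$, with positive weights, that
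becomes a forest when the cells are contracted (with no loops or parallel
edges). The trees of this forest, including the isolated cells, are required to
be finite and define the \emph{new cells}. If $L$ is the Laplacian of the
weights, the \emph{frequencies} of the merge are the non-zero eigenvalues of
$\Pi L\Pi$.
\end{definition}

Frequencies are computed separately in each new cell. If it is formed from $p$
cells, its frequencies are the $p-1$ non-zero eigenvalues of $M^{-1}\bar L$.
Here $M$ is the diagonal matrix of the masses and $\bar L$ is the Laplacian of
the contracted tree.

\begin{definition}[Filter]
A \emph{filter} is a pair $(q,K)$, where $K\ge4$ and $q$ is a non-constant
polynomial with $q(0)=1$ whose roots are real and at least $1/K$. It
\emph{rejects} a number $s$ if
\[
2/K\le s\le1\qquad\text{and}\qquad
|q(x)|\le 1/K\ \text{ whenever }|x-s|\le K^{-2}.
\]
A merge is \emph{admissible} for $(q,K)$ if all new cells have mass at most $K$
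and all its frequencies are rejected.
\end{definition}

Take filters $(q_j,K_j)_{j\ge1}$ with $K_{j+1}\le K_j^2$, and let
$d_j=\deg q_j$. Define scales and polynomials by
\begin{align}
\eps_1&=\frac1{2K_1}, & \eps_{j+1}&=\eps_jK_j^{-21},\label{eq:scales}\\
Q_0&=1, & Q_j(\lambda)&=q_j(\lambda/\eps_j)\,Q_{j-1}(\lambda)^{47d_j}.
\label{eq:Q}
\end{align}
The first factor of $Q_j$ removes the eigenvalues created by the $j$-th merge.
It amplifies those of the earlier merges, and the second factor compensates for
this. By induction,
\begin{equation}\label{eq:degree}
\deg Q_j\le\prod_{i\le j}(48\,d_i).
\end{equation}
These objects depend only on the filters. Since $Q_{j-1}$ divides $Q_j$, the
roots can be listed so that each $Q_j$ corresponds to an initial segment of the
list. Their inverses are the step sizes in \eqref{eq:iteration}.

\begin{proposition}\label{prop:stack}
Starting from the partition into singletons, perform successive merges, the
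$j$-th being admissible for $(q_j,K_j)$. Let $L_j$ be its Laplacian and $\Pi_j$
the projector of the resulting partition. Set $L=\sum_j\eps_jL_j$. Then $W=I-L$
is a gossip matrix and, for every $j\ge1$,
\[
\|Q_j(L)\|\le1,\qquad \|Q_j(L)(I-\Pi_j)\|\le\frac2{K_j}.
\]
\end{proposition}

See Appendix~\ref{ap:stack} for a proof. A finite sequence of merges is covered
by appending empty merges and repeating the last filter. The proposition says
that one matrix serves all scales at once. Its cost is the \emph{product} of
the degrees of the filters, so we need merges that do much work in parallel
with filters of low degree.

\section{Design of merges with prescribed frequencies}\label{sec:merges}

\subsection{Stars} A star has at most two distinct frequencies, whatever the
number and the masses of its leaves.

\begin{lemma}\label{lem:star}
Consider a star of cells, with a center of mass $m_0$, leaves of masses $m_i$,
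and total mass $m$. Let $\kappa\ge1$ and $\omega\ge0$ satisfy
\[
1-\omega\le\frac{m}{\kappa m_0}\le1 .
\]
Give the weight $m_i/\kappa$ to the edge of leaf $i$. If $K\ge\max(4,2\kappa)$
and $(\omega+K^{-2})^p\le K^{-2}$, then the frequencies are rejected by the
filter $\big((1-\kappa x)(1-x)^p,\ K\big)$.
\end{lemma}

When the ratio $m/m_0$ is tuned precisely, $p$ is an absolute constant. A star
of any size then costs only a constant factor in \eqref{eq:degree}. This is all
we need for the worst-case theorem.

\subsection{Paths} For the statistical theorem, we must merge long paths of
cells whose masses we do not control. The weights can compensate for these
masses exactly.

\begin{lemma}\label{lem:path}
Let $N,b\ge2$ be integers and $\theta=1/(4N^2)$. A path of $p$ cells, with
$2\le p\le b$ and total mass at most $N$, has weights whose frequencies are
$1,\theta,\dots,\theta^{p-2}$. For $K\ge(4N^2)^{b^2}$, these are rejected by
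the filter $\big(\prod_{i=0}^{b-2}(1-x/\theta^i),\ K\big)$.
\end{lemma}

\subsection{Trees} Paths and stars together handle any tree, at a cost that is
nearly linear in its height.

\begin{lemma}\label{lem:tree}
Let $N\ge4$, $b\ge2$, $\rho\ge1$ be integers and $K\ge(4N^2)^{b^2}$. There is a
list of filters with parameter $K$, made of
\begin{itemize}
\item $\lceil\log_b(\rho+1)\rceil$ filters of degree at most $b$, followed by
\item $O((\ln\ln N)^2)$ filters of degree $O(\ln K)$,
\end{itemize}
with the following property. Every rooted tree of cells of height at most
$\rho$ and total mass at most $N$ can be turned into one cell by successive,
possibly empty, merges admissible for these filters.
\end{lemma}

The list does not depend on the tree, so disjoint trees can be treated
simultaneously. The three lemmas are proved in Appendix~\ref{ap:merges}.

\section{Performance guarantees}\label{sec:main}

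\subsection{Graphs of given diameter}

\begin{theorem}\label{thm:diameter}
There are absolute constants $a,C$ with the following property. For all
integers $n\ge3$ and $1\le D<n$, there is a polynomial $P$ with real roots such
that
\[
P(1)=1,\qquad \deg P\le C\,D\,(\ln n)^a ,
\]
and every connected graph with at most $n$ nodes and diameter at most $D$ has a
gossip matrix $W$ satisfying
\begin{equation}\label{eq:contract}
\|P(W)\xi-\bar\xi\one\|\le\frac1n\,\|\xi-\bar\xi\one\|\qquad\text{for all }\xi .
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{ap:diameter}, gives $a=28$; we have not optimized
this value. Powers of $P$ give any higher precision. The theorem is optimal up
to the logarithmic factor on each individual graph. Indeed, suppose the graph
has $n$ nodes and $u,v$ are at distance $D$. If $\deg P<D$ and $\xi=e_u$, then
agent $v$ reports $0$ instead of $1/n$, which violates \eqref{eq:contract}.

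\begin{remark}
The weights in Theorem~\ref{thm:diameter} are explicit rational numbers, and
the non-zero ones are at least $\exp(-(\ln n)^{O(1)})$. Although $P$ is very
large between the bands of the spectrum, its evaluation need not produce huge
numbers. Follow the recursion \eqref{eq:Q}, treating the Chebyshev polynomial
$Q_1$ as one block. Between blocks, the factors already applied, like those
that remain, consist of complete $Q_i(L)$, which are contractions, and of at
most seven linear factors for each of the $O(\ln\ln n)$ indices $j$. The
iterates, and errors made between blocks, are thus amplified by at most
$\exp((\ln n)^{O(1)})$.
\end{remark}

\subsection{Graphs of given Hausdorff dimension}

\begin{theorem}\label{thm:local}
There are an absolute constant $C$ and polynomials $(P_t)_{t\ge0}$, with
$\deg P_t\le t$ and $P_t(1)=1$, with the following property. Every connected
locally finite graph has a gossip matrix $W$ such that $x^t=P_t(W)\xi$
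satisfies
\[
\E[(x_v^t-\mu)^2]\le\frac{8\var\nu}{|B_{r(t)}(v)|},\qquad
r(t)=\Big\lfloor t\,e^{-C(\ln t)^{3/4}}\Big\rfloor,
\]
for every node $v$ and every $t\ge2$ such that $|B_t(v)|\le t^{\ln t}$.
\end{theorem}

See Appendix~\ref{ap:local} for a proof. The same matrix works for all nodes
and all times, and the degrees need not be bounded. If the Hausdorff dimension
exists, the volume condition holds for large $t$. Since $r(t)=t^{1-o(1)}$, the
theorem and \eqref{eq:mse} give the exact exponent.

\begin{corollary}
Let $G$ have Hausdorff dimension $d_h$. With the polynomials and the matrix of
Theorem~\ref{thm:local}, every node $v$ satisfies
\[
\lim_{t\to\infty}\frac{\ln\E[(x_v^t-\mu)^2]}{\ln t}=-d_h .
\]
No polynomial gossip method has a better exponent.
\end{corollary}

\textbf{Application to fractal networks.} The error is $t^{-2+o(1)}$ on the
comb, to be compared with Proposition~\ref{prop:comb}. It is almost surely
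$t^{-2+o(1)}$ on the incipient infinite cluster of a regular tree, and
$t^{-8/5+o(1)}$ on the uniform spanning tree of $\Z^2$. The step sizes are the
same in the three cases.

\section{Conclusion}

The square root of the diffusion time is the limit of polynomial gossip when
the polynomials are bounded on $[-1,1]$. When the matrix and the polynomials
are designed together, only distances and volumes matter. One symmetric matrix
then nearly attains the diameter bound, and the error of local averaging.

We do not know whether the logarithmic factor of Theorem~\ref{thm:diameter} and
the subpolynomial factor of Theorem~\ref{thm:local} can be removed. Our
construction also relies on fixed, accurate weights: as observed in \cite{AS},
a failing link can move an eigenvalue to a region where the polynomial is
large. It would be useful to know whether the agents can find and maintain such
weights by themselves.

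\appendix

\section{Toolbox}\label{ap:tools}

We use the following classical results.
\begin{itemize}
\item[(T1)] \emph{Chebyshev polynomials.} For $0<\alpha<\beta$ and $d\ge1$,
there is a polynomial $q$ of degree $d$, with roots in $[\alpha,\beta]$, such
that $q(0)=1$ and $|q|\le2e^{-2d\sqrt{\alpha/\beta}}$ on $[\alpha,\beta]$.
\item[(T2)] \emph{Markov's inequality.} If $\deg P\le t$, then
$\max_{[-1,1]}|P'|\le t^2\max_{[-1,1]}|P|$.
\item[(T3)] \emph{Jacobi weights} \cite[Sections 3.1 and 4.5]{Sze}. For
$\alpha>-1$ and $\eta>0$, there is $c>0$ such that
$\int_0^\eta Q(\lambda)^2\lambda^\alpha\,d\lambda\ge c\,t^{-2\alpha-2}$
whenever $t\ge1$, $\deg Q\le t$ and $Q(0)=1$.
\item[(T4)] \emph{Ostrowski's theorem} \cite[Theorem 4.5.9]{HJ}. Let $X,\Gamma$
be positive definite matrices with $\spec\Gamma\subset[\alpha,\beta]$. The
$i$-th largest eigenvalue of $X^{1/2}\Gamma X^{1/2}$, divided by the $i$-th
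largest eigenvalue of $X$, lies in $[\alpha,\beta]$.
\item[(T5)] \emph{Lov\'asz local lemma} \cite[Corollary 5.1.2]{AlSp}. Consider
finitely many events of probability at most $p$, each mutually independent of
all but at most $N-1$ of the others. If $epN\le1$, then with positive
probability none occurs.
\end{itemize}

We also need an elementary Poincar\'e inequality. Consider a finite weighted
tree whose vertices have total mass at most $N$. Suppose that the sum of the
inverse weights along any path is at most $R$. If $f$ has zero mean for the
masses $m_x$, the Cauchy--Schwarz inequality along a path gives
\begin{equation}\label{eq:poincare}
\sum_x m_xf(x)^2\le N\max_{x,y}(f(x)-f(y))^2
\le NR\sum_{\{x,y\}}c_{\{x,y\}}(f(x)-f(y))^2 .
\end{equation}

\section{Proof of Proposition~\ref{prop:comb}}\label{ap:comb}

The diagonal entry of the resolvent of the Laplacian of $\Z$ is
$g(z)=(z^2-4z)^{-1/2}$, with the branch that is positive for $z<0$. After a
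Fourier transform along the axis, $L_G$ becomes the Laplacian of $\Z$ plus the
rank-one term $(2-2\cos\varphi)\,e_0e_0^\top$. Hence
\begin{equation}\label{eq:green}
\langle e_o,(L_G-z)^{-1}e_o\rangle
=\frac1{2\pi}\int_0^{2\pi}\frac{d\varphi}{2-2\cos\varphi+1/g(z)}
=g\Big(-\frac1{g(z)}\Big)\sim\frac{(-z)^{-1/4}}{\sqrt8}
\end{equation}
as $z\to0$ in $\mathbb C\setminus[0,\infty)$, because
$g(z)\sim\frac12(-z)^{-1/2}$ there.

(1) By \eqref{eq:green} and Stieltjes inversion, the spectral measure of $L_G$
at $o$ dominates $c\lambda^{-1/4}d\lambda$ on some interval $(0,\eta)$. Apply
\eqref{eq:mse} and (T3) to $Q(\lambda)=P_t(1-\lambda/4)$.

(2) Let $\sigma$ be the spectral measure of $I-W$ at $o$, and let $|P_t|\le M$
on $[-1,1]$. By (T2), $P_t(1-\lambda)\ge1/2$ for $0\le\lambda\le1/(2Mt^2)$, so
\[
\sigma\big([0,1/(2Mt^2)]\big)\le4\|P_t(W)e_o\|^2 .
\]
If the claim fails, the right-hand side is $O(t^{-\beta})$ for some
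$\beta\in(3/2,2)$. Then $\sigma([0,\lambda])=O(\lambda^{\beta/2})$ and, as
$s\downarrow0$,
\[
\langle e_o,(I-W+s)^{-1}e_o\rangle
=\int_0^\infty\frac{\sigma([0,\lambda])}{(\lambda+s)^2}\,d\lambda
=O(s^{\beta/2-1})=o(s^{-1/4}).
\]
But the entries of $W$ are at most $1$, so $I-W\preceq L_G$ and
$(I-W+s)^{-1}\succeq(L_G+s)^{-1}$. This contradicts \eqref{eq:green}. \qed

\section{Proof of Proposition~\ref{prop:stack}}\label{ap:stack}

\subsection{Preliminaries}
Consider a merge admissible for $(q,K)$. Testing its Laplacian on the indicator
of an old cell shows that the total weight of the edges leaving this cell is at
most its mass, because the frequencies are at most $1$. The weights thus sum to
at most $K$ at each node, and the Laplacian has norm at most $2K$.

Each weight $c_e$ is at least $1/K$. Indeed, removing $e$ splits its new cell
into two unions $A,A'$ of old cells. The function $\one_A/|A|-\one_{A'}/|A'|$
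has zero mean and Rayleigh quotient $c_e(1/|A|+1/|A'|)\le2c_e$, while the
frequencies are at least $2/K$.

By \eqref{eq:scales} and $K_{j+1}\le K_j^2$, we have
$\eps_{j+1}K_{j+1}\le\eps_jK_j/2$. The weights of $L$ therefore sum to at most
$2\eps_1K_1=1$ at each node, so $W$ is a gossip matrix. Moreover,
\begin{equation}\label{eq:tail}
U_j:=\sum_{i\ge j}\eps_iL_i\qquad\text{satisfies}\qquad\|U_j\|\le4\eps_jK_j .
\end{equation}
After $j$ merges, each cell has at most $K_j$ nodes. It is spanned by a tree of
edges of these merges, whose weights in $L$ are at least
$\min_{i\le j}\eps_i/K_i=\eps_j/K_j$. By \eqref{eq:poincare},
\begin{equation}\label{eq:gap}
L\succeq L-U_{j+1}\succeq g_j(I-\Pi_j),\qquad g_j:=\eps_jK_j^{-3}.
\end{equation}
Note also that $(L-U_{j+1})\Pi_j=0$ and $2\eps_{j+1}<g_j/2$.

\subsection{Location of the spectrum}
Set $g_0=\infty$ and $\Sigma_j=\spec L\cap[g_j/2,\,g_{j-1}/2)$. These sets
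partition $\spec L\setminus\{0\}$. We claim that
\begin{equation}\label{eq:band}
\lambda\le2\eps_j\quad\text{and}\quad|q_j(\lambda/\eps_j)|\le1/K_j
\qquad\text{for all }\lambda\in\Sigma_j .
\end{equation}
Let $j\ge2$ and $\Pi=\Pi_{j-1}$. Write $L-\lambda$ in blocks along the ranges
of $\Pi$ and $I-\Pi$. By \eqref{eq:gap}, its second diagonal block $Z$
satisfies $Z\succeq g_{j-1}/2$. As $L-\lambda$ is not invertible, neither is
the Schur complement
\[
\eps_j\Pi L_j\Pi-\lambda
+\Big[\Pi U_{j+1}\Pi-\Pi U_j(I-\Pi)Z^{-1}(I-\Pi)U_j\Pi\Big].
\]
By \eqref{eq:tail}, the bracket has norm at most
\[
4\eps_{j+1}K_{j+1}+\frac{32\,\eps_j^2K_j^2}{g_{j-1}}
\le\eps_j\big(4K_j^{-19}+32K_j^2K_{j-1}^{-18}\big)
\le33\,\eps_jK_j^{-7}\le\eps_jK_j^{-4}.
\]
So $\lambda/\eps_j$ is within $K_j^{-4}$ of the spectrum of the self-adjoint
operator $\Pi L_j\Pi$. The same holds for $j=1$, where $\Pi=I$ and the bracket
is just $U_2$. This spectrum is the closure of the set formed by $0$ and the
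frequencies. Since $\lambda/\eps_j\ge K_j^{-3}/2>K_j^{-4}$, the point
$\lambda/\eps_j$ is within $K_j^{-2}$ of a frequency. This frequency is
rejected, which proves \eqref{eq:band}.

\subsection{Size of the polynomials on the spectrum}
The roots of $Q_j$ are real and at least $\eps_j/K_j\ge2\eps_{j+1}$. Hence
\begin{equation}\label{eq:low}
0\le Q_j\le1\quad\text{on }[0,2\eps_{j+1}],
\end{equation}
which also holds for $j=0$. We prove by induction that
\begin{equation}\label{eq:high}
|Q_j(\lambda)|\le\frac1{K_j}\min\Big(1,\frac{2\eps_j}\lambda\Big)
\qquad\text{for }\lambda\in\Sigma_1\cup\dots\cup\Sigma_j .
\end{equation}
For $\lambda\in\Sigma_j$, this follows from \eqref{eq:band} and from
\eqref{eq:low} applied to $Q_{j-1}$. Now let $\lambda\in\Sigma_i$ with $i<j$,
so that $\lambda\ge g_{j-1}/2>2\eps_j$. The value $Q_j(\lambda)$ is a product
of $d_j$ terms, one for each root $s\ge1/K_j$ of $q_j$. By the induction
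hypothesis, each term satisfies
\[
\Big|1-\frac\lambda{s\eps_j}\Big|\,|Q_{j-1}(\lambda)|^{47}
\le\frac{\lambda K_j}{\eps_j}\,K_{j-1}^{-47}\Big(\frac{2\eps_{j-1}}\lambda\Big)^2
=\frac{2\eps_j}\lambda\cdot\frac{2K_j}{K_{j-1}^5}
\le\frac{2\eps_j}{\lambda K_j}.
\]
The last quantity is at most $1$, so it also bounds the product. This proves
\eqref{eq:high}.

\subsection{End of the proof}
By \eqref{eq:band}, the spectrum of $L$ outside $[0,2\eps_{j+1}]$ lies in
$\Sigma_1\cup\dots\cup\Sigma_j$. Let $S$ be the spectral projector of $L$ on
$[0,2\eps_{j+1}]$. Then \eqref{eq:low} and \eqref{eq:high} give
\[
\|Q_j(L)\|\le1,\qquad\|Q_j(L)(I-S)\|\le1/K_j .
\]
For $f$ in the range of $S$, \eqref{eq:gap} gives
$g_j\|(I-\Pi_j)f\|^2\le2\eps_{j+1}\|f\|^2$. Therefore
\[
\|S(I-\Pi_j)\|=\|(I-\Pi_j)S\|\le\sqrt2\,K_j^{-9}\le1/K_j .
\]
We conclude by writing
$Q_j(L)(I-\Pi_j)=Q_j(L)(I-S)(I-\Pi_j)+Q_j(L)S(I-\Pi_j)$. \qed

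\section{Proofs of Lemmas~\ref{lem:star}, \ref{lem:path} and \ref{lem:tree}}
\label{ap:merges}

\subsection{Proof of Lemma~\ref{lem:star}}
Suppose there are $k\ge1$ leaves. A function that vanishes at the center and
has zero mean for the masses is an eigenvector of $M^{-1}\bar L$ with
eigenvalue $1/\kappa$. These functions form a space of dimension $k-1$. The
trace is $k/\kappa+(m-m_0)/(\kappa m_0)$, so the remaining frequency is
$m/(\kappa m_0)$. Both values lie in $[1/\kappa,1]\subset[2/K,1]$.

Within $K^{-2}$ of $1/\kappa$, we have $|1-\kappa x|\le1/K$ and $|1-x|\le1$.
Within $K^{-2}$ of $m/(\kappa m_0)$, we have $|1-\kappa x|\le2\kappa\le K$ and
$|1-x|^p\le K^{-2}$. In both cases the filter is at most $1/K$ in absolute
value. \qed

\subsection{Proof of Lemma~\ref{lem:path}}
Let $\partial$ be the $(p-1)\times p$ signed incidence matrix of the path, and
$X$ the diagonal matrix of the weights $c_0,\dots,c_{p-2}$. The frequencies
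$\lambda_0(c)\ge\dots\ge\lambda_{p-2}(c)$ are the eigenvalues of
$X^{1/2}\Gamma X^{1/2}$, where $\Gamma=\partial M^{-1}\partial^\top$. The
eigenvalues of $\Gamma$ are the frequencies for unit weights. They are at least
$N^{-2}$ by \eqref{eq:poincare}. They are at most $4$, because the degrees are
at most $2$ and the masses at least $1$.

On the box $\prod_{i=0}^{p-2}[\theta^i/4,\,N^2\theta^i]$, we have
$c_0\ge\dots\ge c_{p-2}$, since $N^2\theta^{i+1}=\theta^i/4$. By (T4),
$c_i/\lambda_i(c)\in[1/4,N^2]$. The continuous map
\[
c\mapsto\big(\theta^ic_i/\lambda_i(c)\big)_{0\le i\le p-2}
\]
therefore sends the box into itself. By Brouwer's theorem it has a fixed point,
at which $\lambda_i(c)=\theta^i$ for all $i$.

These frequencies lie in $[2/K,1]$. If $|x-\theta^i|\le K^{-2}$, the $i$-th
factor of the filter is at most $K^{-2}\theta^{-b}$ in absolute value, and each
of the others is at most $\theta^{-b}$. The product is at most
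$K^{-2}\theta^{-b^2}\le1/K$. \qed

\subsection{Proof of Lemma~\ref{lem:tree}}
Let $\beta=\lceil\log_2\log_2N\rceil$.

\emph{Step 1: paths.} Define the rank of a cell as $\lfloor\log_2k\rfloor$,
where $k$ is its number of descendants, itself included. At most one child has
the same rank as its parent. The edges between cells of equal rank thus form
disjoint paths of at most $\rho+1$ cells. Cut each path into consecutive blocks
of $b$ cells, the last one possibly shorter, and merge each block with
Lemma~\ref{lem:path}. After $\lceil\log_b(\rho+1)\rceil$ repetitions, each path
is one cell. Ranks now decrease strictly from parent to child, so the tree has
height at most $\log_2N\le2^\beta$.

\emph{Step 2: halving the height.} Each cell of even depth forms a star with
its children, and these stars are disjoint. Turning all of them into single
cells takes the height from $k$ to $\lfloor k/2\rfloor$. After $\beta+1$
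repetitions, one cell remains. It thus suffices to treat any star of mass at
most $N$ with a fixed list of $\beta+2$ filters of degree $O(\ln K)$.

\emph{Step 3: an arbitrary star.} First merge the center with a heaviest leaf,
using Lemma~\ref{lem:path} with $b=2$. From now on, no leaf is heavier than the
center. Let $m_0$ be the current mass of the center, and $z$ the total mass of
the star divided by $m_0$. Initially $z<2^{2^\beta}$.

For $i=\beta-1,\dots,0$, put $y=2^{2^i}$ and assume $z<y^2$. If $z<y$, do
nothing. Otherwise, select leaves one at a time until their mass, together with
the center, reaches $ym_0$. This mass is then at most $(y+1)m_0\le2ym_0$. Merge
the selected leaves with the center, using Lemma~\ref{lem:star} with
$\kappa=2y$ and $\omega=1/2$. In both cases $z<y$ afterwards, which is the
assumption for the next value of $i$.

At the end $z<2$, and we merge the remaining leaves with $\kappa=2$ and
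$\omega=1/2$. In all these uses of Lemma~\ref{lem:star}, we have
$2\kappa\le4N\le K$, and one exponent $p=O(\ln K)$ suffices. \qed

\section{Proof of Theorem~\ref{thm:diameter}}\label{ap:diameter}

Set $H=D+1$ and define integers by
\[
n_1=4H,\qquad\kappa_j=\big\lfloor\sqrt{n_j/H}\big\rfloor,\qquad
n_{j+1}=\kappa_jn_j .
\]
Let $J$ be the first index with $n_J\ge2n$. As $\lfloor y\rfloor\ge\sqrt y$ for
$y\ge2$, we have $n_{j+1}/H\ge(n_j/H)^{5/4}$. Hence
\begin{equation}\label{eq:J}
J\le\frac{\ln\ln n}{\ln(5/4)}+O(1).
\end{equation}
Take a rooted breadth-first spanning tree of $G$; its descending paths have at
most $H$ nodes. We build nested partitions $\cA_J=\{V\},\cA_{J-1},\dots,\cA_1$,
in which the cells of $\cA_j$ are subtrees of mass at most $n_j$.

\emph{Splitting a cell into a star.} A cell of $\cA_{j+1}$ of mass at most
$n_j$ is kept in $\cA_j$. Let $A$ be a cell of mass $m\in(n_j,\kappa_jn_j]$.
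Call a node of $A$ \emph{heavy} if it has more than $n_j$ descendants in $A$,
itself included. The heavy nodes form a subtree containing the top node of $A$.
Those with no heavy child have disjoint sets of descendants, so there are at
most $m/n_j$ of them. Every heavy node is an ancestor of one of these. The
number of heavy nodes is thus at most $Hm/n_j\le m/\kappa_j$.

Add nodes one at a time to the heavy subtree, to obtain a subtree
$A_0\subset A$ of mass exactly $m_0=\lceil m/\kappa_j\rceil\le n_j$. Each
component of $A\setminus A_0$ consists of the descendants in $A$ of a node that
is not heavy. It has mass at most $n_j$ and is joined to $A_0$ by one tree
edge. We put $A_0$ and these components in $\cA_j$.

\emph{The merge from $\cA_j$ to $\cA_{j+1}$.} The pieces of $A$ form a star
with center $A_0$, and
\[
1\ge\frac m{\kappa_jm_0}\ge\frac m{m+\kappa_j}\ge1-\omega,\qquad
\omega:=\frac{\kappa_j}{n_j}\le(2n_j)^{-1/2}.
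\]
Set $K_{j+1}=n_{j+1}$, which lies in $[2n_j,n_j^{3/2}]$ and is at least
$2\kappa_j$. As $n_j\ge8$,
\[
\omega+K_{j+1}^{-2}\le n_j^{-1/2}\le K_{j+1}^{-1/3}.
\]
By Lemma~\ref{lem:star}, the merge is admissible for $(q_{j+1},K_{j+1})$, where
$q_{j+1}(x)=(1-\kappa_jx)(1-x)^6$ has degree $7$.

\emph{The merge from singletons to $\cA_1$.} In each cell of $\cA_1$, give the
tree edge $\{u,w\}$ the weight $1/(\deg u+\deg w)$, with degrees taken in the
subtree. Summing the inequality
\[
\frac{(f(u)-f(w))^2}{\deg u+\deg w}\le\frac{f(u)^2}{\deg u}+\frac{f(w)^2}{\deg w}
\]
over the edges shows that the frequencies are at most $1$. Along a path, the
inverse weights sum to at most twice the sum of all degrees, hence to at most
$4n_1$. By \eqref{eq:poincare}, the frequencies are at least $1/(4n_1^2)$. Set
$K_1=8n_1^2$. Applying (T1) on $[1/K_1,2]$ gives a filter $(q_1,K_1)$ of degree
$d_1=O(D\ln n)$ for which this merge is admissible.

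\emph{Conclusion.} The filters depend only on $n$ and $D$. They satisfy
$K_{j+1}\le K_j^2$ and $K_J\ge2n$. Take $W$ from Proposition~\ref{prop:stack}
and $P(w)=Q_J(1-w)$. Since $\Pi_J\xi=\bar\xi\one$ and $P(W)\one=\one$,
\[
\|P(W)\xi-\bar\xi\one\|=\|Q_J(L)(I-\Pi_J)(\xi-\bar\xi\one)\|
\le\frac1n\|\xi-\bar\xi\one\| .
\]
By \eqref{eq:degree} and \eqref{eq:J},
$\deg P\le48\,d_1\,336^{J-1}=O(D(\ln n)^{28})$. \qed

\section{Proof of Theorem~\ref{thm:local}}\label{ap:local}

We alternate two operations. The first shrinks distances between cells by a
large factor. The second gives each cell a mass at least comparable to that of
its surroundings. Both are carried out with Lemma~\ref{lem:tree}.

\subsection{Two clusterings}
Given a partition into cells, the \emph{quotient graph} has the cells as
vertices, two cells being adjacent if an edge of $G$ joins them. It is
connected and locally finite. Write $\delta$ for its distance, $\bar B(x,s)$
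for its balls, and $|X|$ for the total mass of a set $X$ of cells. A
\emph{clustering of radius $\rho$} is a partition of the quotient graph into
clusters, each spanned by a rooted tree of height at most $\rho$.

\begin{lemma}\label{lem:cluster}
Let $\ell,R\ge1$ be integers, $N=2^\ell$ and $h=2\ell+2$.
\begin{enumerate}
\item There is a clustering of radius $3Rh$ such that $\bar B(x,R)$ meets at
most $h$ clusters whenever $|\bar B(x,10Rh)|\le N$.
\item There is a clustering of radius $3h^2$ in which the cluster of every $x$
has mass at least $\frac12\min(N,|\bar B(x,h)|)$.
\end{enumerate}
\end{lemma}

The first part is a local version of the construction in \cite{MPX,Fil}.

\begin{proof}
Fix an enumeration of the cells. Given a set $Z$ of centers with bounded
integer shifts $\phi(z)\ge0$, define the \emph{score} of $z$ at $y$ as
$\phi(z)-\delta(y,z)$. Assign each $y$ to the center of highest score, breaking
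ties by the enumeration. Suppose $y$ is assigned to $z$. Each step along a
geodesic from $y$ to $z$ raises the score of $z$ by one, and any other score by
at most one. The whole geodesic is thus assigned to $z$, so each cluster is
spanned by a tree of shortest paths to its center.

(1) Let all cells be centers, with $\phi(z)=3R\min(Y_z,h)$. Here the $Y_z$ are
independent and $\mathbb P(Y_z\ge i)=2^{-i}$ for integers $i\ge0$. A cell has a
non-negative score at itself, so the radius is at most $3Rh$. If the cluster of
$z$ meets $\bar B(x,R)$, then $z\in\bar B(x,5Rh)$ and the score of $z$ at $x$
is within $2R$ of the highest. For $x$ with $|\bar B(x,10Rh)|\le N$, let $E_x$
be the event that more than $h$ centers of $\bar B(x,5Rh)$ have a score at $x$
within $2R$ of the highest. It suffices to avoid all the $E_x$.

To bound $\mathbb P(E_x)$, first replace $\min(Y_z,h)$ by $Y_z$ in
$\bar B(x,5Rh)$. Sort the centers of this ball by decreasing score at $x$,
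breaking ties by the enumeration. We may assume there are more than $h$ of
them. Condition on the center $z^*$ in position $h+1$, on the set of the $h$
centers before it, and on the variables outside this set. The $h$ remaining
variables are then independent, and each is conditioned to be at least the
smallest value that puts its center before $z^*$. Each exceeds this value with
probability $1/2$. If one does, its score exceeds that of $z^*$ by at least
$3R$, and the event fails. The replacement changes the shifts with probability
at most $N2^{-h-1}$. Therefore
\[
\mathbb P(E_x)\le2^{-h}+N2^{-h-1}\le N2^{-h}.
\]

The event $E_x$ depends only on the shifts in $\bar B(x,5Rh)$. It is mutually
independent of all $E_{x'}$ with $x'\notin\bar B(x,10Rh)$. As
$eN^22^{-h}=e/4<1$, (T5) shows that any finite family of these events can be
avoided. Each shift takes finitely many values and each event involves finitely
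many shifts. By compactness, all events can be avoided together.

(2) Let $\phi(x)=3h\lfloor\log_2\min(N,|\bar B(x,h)|)\rfloor$. Go through the
finitely many values of $\phi$ in decreasing order, and through the cells of
each value in the order of the enumeration. Add a cell to $Z$ whenever this
preserves the property
\begin{equation}\label{eq:separated}
\delta(z,z')>2h+|\phi(z)-\phi(z')|\qquad\text{for distinct }z,z'\in Z .
\end{equation}
For every $y$ there is then $z\in Z$ with $\phi(z)\ge\phi(y)$ and
$\delta(y,z)\le2h+\phi(z)-\phi(y)$. So the center $z^*$ to which $y$ is
assigned satisfies
\[
\phi(z^*)-\delta(y,z^*)\ge\phi(y)-2h .
\]
This gives $\delta(y,z^*)\le3h\ell+2h\le3h^2$. It also gives
$\phi(z^*)\ge\phi(y)$, because the shifts are multiples of $3h$. Finally, if
$u\in\bar B(z^*,h)$ and $z'\in Z\setminus\{z^*\}$, then by \eqref{eq:separated}
\[
\phi(z')-\delta(u,z')\le\phi(z')-\delta(z^*,z')+h<\phi(z^*)-h
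\le\phi(z^*)-\delta(u,z^*).
\]
The cluster of $y$ thus contains $\bar B(z^*,h)$, whose mass is at least
$2^{\phi(z^*)/(3h)}\ge2^{\phi(y)/(3h)}\ge\frac12\min(N,|\bar B(y,h)|)$.
\end{proof}

\subsection{The matrix and the polynomials}
For $k\ge1$, set
\[
R_k=2^{k^2},\qquad N_k=2^{k^9},\qquad h_k=2k^9+2,\qquad
b_k=\lceil2^{k/4}\rceil,\qquad\Lambda_k=2^{2^k}.
\]
Fix $k_0\ge3$ such that $\Lambda_k\ge(4N_k^2)^{b_k^2}$ and $R_k\ge h_k$ for all
$k\ge k_0$. Starting from singletons, we perform levels $k=k_0,k_0+1,\dots$,
each in two phases.
\begin{enumerate}
\item Cluster the current cells by Lemma~\ref{lem:cluster}(1), with $N=N_k$ and
$R=R_k$. Turn each cluster of mass at most $N_k$ into one cell by
Lemma~\ref{lem:tree}, with $(N,b,\rho,K)=(N_k,b_k,3R_kh_k,\Lambda_k)$. Leave
the cells of the other clusters unchanged.
\item Do the same with Lemma~\ref{lem:cluster}(2) and $\rho=3h_k^2$.
\end{enumerate}
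During level $k$, all cells have mass at most $N_k\le\Lambda_k$, so all merges
are admissible. The filters do not depend on $G$, and
$\Lambda_{k+1}=\Lambda_k^2$. Proposition~\ref{prop:stack} thus applies and
defines $W$. Let $Q^{(k)}$ be the polynomial \eqref{eq:Q} reached at the end of
level $k$.

Level $k$ uses $O(k)$ filters of the first type in Lemma~\ref{lem:tree}. The
product of their degrees is at most $b_k^2(3R_kh_k+1)(3h_k^2+1)$. It also uses
$O(\ln^2k)$ filters of degree $O(2^k)$. Its contribution to \eqref{eq:degree}
is therefore at most $R_k2^{O(k\ln^2k)}$.

Call \emph{width} of a set of nodes its diameter in $G$ plus one. A cluster of
radius $\rho$ has width at most $2\rho+1$ times the largest width of a cell.
Level $k$ thus multiplies the largest width by at most $49R_kh_k^3$.

Define $T_{k_0-1}=1$ and
\[
T_k=\prod_{i=k_0}^kR_i\,2^{C_0\,i\ln^2i},
\]
where the absolute constant $C_0$ is so large that
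$2^{C_0i\ln^2i}\ge49h_i^3$ and $\deg Q^{(k)}\le T_k$. All cells and clusters of
level $k$ then have width at most $T_k$. We set
\[
P_t(w)=Q^{(k)}(1-w)\quad\text{if }T_k\le t<T_{k+1},\ k\ge k_0,
\qquad P_t=1\quad\text{if }t<T_{k_0}.
\]

\subsection{The cell of a node is large}
Fix $v$ and $t$ with $|B_t(v)|\le t^{\ln t}$. We assume for now that $t$
exceeds a large absolute constant. Let $T_k\le t<T_{k+1}$, so that
\begin{equation}\label{eq:logt}
\log_2t=k^3/3+O(k^2\ln^2k).
\end{equation}
Let $k_1$ be the least integer with $k_1\ge k_0$ and $N_{k_1}\ge t^{\ln t}$. By
\eqref{eq:logt}, $k_1=O(k^{2/3})$, and so $k_1\le k$. Define
\[
s_j=h_j\prod_{i=j+1}^k\lfloor R_i/h_i\rfloor\quad(k_1-1\le j\le k),
\qquad r=s_{k_1-1}.
\]
Then $s_j/h_j$ is an integer and $s_{j-1}\le R_js_j/h_j$. Also $r\le T_k\le t$.
Since $k_1^3=O(k^2)$, we have $\log_2r\ge k^3/3-O(k^2)$. With \eqref{eq:logt},
this gives
\begin{equation}\label{eq:loss}
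\ln(t/r)=O(k^2\ln^2k)=O\big((\ln t)^{3/4}\big).
\end{equation}

Say that a partition has \emph{spread} at most $s$ if all cells meeting
$B_r(v)$ are within quotient distance $s$ of the cell of $v$. Merges never
increase the spread, so it is at most $r=s_{k_1-1}$ when level $k_1$ begins. We
claim that for $k_1\le j\le k$, the first phase of level $j$ takes a spread at
most $s_{j-1}$ to a spread at most $s_j$.

Consider the cells just before this phase; they have width at most $T_{j-1}$.
Let $x$ be within quotient distance $s_{j-1}$ of the cell of $v$. All nodes in
the cells of $\bar B(x,10R_jh_j)$ are at distance at most
\[
(s_{j-1}+10R_jh_j+1)\,T_{j-1}
\le12\,h_j\Big(\prod_{i=j}^kR_i\Big)T_{j-1}\le T_k\le t
\]
from $v$ in $G$. Hence $|\bar B(x,10R_jh_j)|\le|B_t(v)|\le N_j$, and
$\bar B(x,R_j)$ meets at most $h_j$ clusters. These clusters lie in
$\bar B(x,10R_jh_j)$, so each of them becomes one cell. Now take a geodesic of
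length at most $s_{j-1}$ from the cell of $v$. Cut it into at most $s_j/h_j$
pieces of length at most $R_j$. Each piece lies in a ball $\bar B(x,R_j)$ as
above, so it becomes a connected set of at most $h_j$ cells. The endpoints of
the geodesic end up at distance at most $s_j$, which proves the claim.

After the first phase of level $k$, the spread is thus at most $s_k=h_k$. By
Lemma~\ref{lem:cluster}(2), and because $|B_r(v)|\le N_k$, the cluster $A$ that
contains $v$ in the second phase satisfies
\[
|A|\ge\tfrac12|B_r(v)| .
\]
Its width is at most $T_k\le t$. So it lies in $B_t(v)$, its mass is at most
$N_k$, and it is the cell of $v$ at the end of level $k$.

\subsection{End of the proof}
Let $\Pi$ be the projector at the end of level $k$, so that
$\|\Pi e_v\|=|A|^{-1/2}$. By Proposition~\ref{prop:stack}, and because
$\Lambda_k\ge\max(4,|A|)$,
\[
\|P_t(W)e_v\|\le\|\Pi e_v\|+\frac2{\Lambda_k}\le\frac2{\sqrt{|A|}} .
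\]
By \eqref{eq:mse}, the mean square error is at most $8\var\nu/|B_r(v)|$. By
\eqref{eq:loss}, $r\ge r(t)$ when $C$ is large enough. This proves the theorem
for all $t$ above an absolute constant. For the remaining values $t\ge2$,
enlarge $C$ so that $r(t)=0$. The bound then follows from $\|P_t(W)\|\le1$.
\qed

\end{document}
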